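# How Close Can One Partially Interpretable Tree Get to the Oracle?

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially interpretable decision tree either predicts a label or defers to a black box. Schwartz, Berton and van Erven (2026) showed that optimally relabeling a most accurate ordinary tree comes within $1/8+\alpha$ of an oracle for the trade-off between error and deferral. Here $\alpha$ measures the inhomogeneity of the black box. We determine, for binary classification, how far this bound can be improved by any method that deploys a single tree.

Let the oracle use trees with at most $s$ leaves and depth at most $D$, where $2\log_2 s\le D\le s$. One tree with $s$ leaves, chosen for the deferral budget and allowed to randomize in one leaf, always comes within an explicit amount $g(\alpha)$ of the oracle. This amount rises from $(5\sqrt5-11)/4\approx4.5\%$ at $\alpha=0$ to $5-2\sqrt6\approx10.1\%$. Our main result is a matching lower bound: there are problems with binary features on which every tree with $o(sD)$ leaves loses $g(\alpha)-o(1)$. With $s(D+1)$ leaves the loss is zero.

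Finally, if one feature has a continuous distribution, then $3s$ leaves always suffice to match the oracle. When depth is unrestricted, the factor $3$ is optimal.

## 1 Introduction

A small decision tree can be checked by a person, but it is often less accurate than a black box. Partially interpretable models (Wang and Lin, 2021; Frost et al., 2024) ease this conflict by letting the simple model pass some inputs to the black box. Deferred inputs receive no explanation, so one fixes a budget for the fraction of deferred inputs and minimizes the error within that budget.

Schwartz et al. (2026) develop this approach for decision trees. Their Theorem 1 concerns the simplest method: learn an ordinary tree, then relabel some of its leaves to defer. If both steps are solved optimally, the error exceeds that of an oracle by at most $1/8+\alpha$. This leaves open how much of the margin a better learner can recover. Such a learner might consult the black box while growing the tree, refit for each budget, search exhaustively, or use more leaves.

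The oracle is defined by a convex hull, so it may toss a coin to decide which of two trees handles an input. We show that a single tree cannot always imitate this coin, even when it is much larger than both trees.

**The optimal constant.** In Section 3 we give a function $g$ such that one relabeled tree of the oracle's size always loses at most $g(\alpha)$. The tree may depend on the budget and the black box, and may randomize in one leaf. We have $g(0)\approx4.5\%$ and $g(\alpha)\le5-2\sqrt6\approx10.1\%$ for every $\alpha$. If the oracle's trees have $s$ leaves and depth $D$, then $s(D+1)$ leaves remove the loss entirely.

**A lower bound for larger trees.** Section 4 shows that both statements are tight when $2\log_2s\le D\le s$. We construct problems with binary features on which all trees with $o(sD)$ leaves lose $g(\alpha)-o(1)$. Hence, even for a perfect black box, more than a third of the constant $1/8$ is out of reach. Without a depth limit, recovering any fixed part of it takes $\Omega(s^2)$ leaves. At logarithmic depth it takes $\Omega(s\log s)$ leaves.

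**Continuous features.** Section 5 shows that discrete features are essential to this lower bound. One continuously distributed feature lets a deterministic tree with $3s$ leaves match the oracle. A second construction shows that, without a depth limit, no smaller factor suffices.

**Further related work.** Heile et al. (2026) also train trees that defer. Randomizing between two classifiers to reach a convex hull is standard in ROC analysis (Provost and Fawcett, 2001). Removing randomness while preserving finitely many expectations goes back to Dvoretzky et al. (1951), and has been studied for predictors by Cotter et al. (2019) and Noarov and Roth (2026). There the output need not be a small tree, and the obstacle is a heavy atom of the distribution. Our examples have no heavy atoms.

Closest on the side of tree size, Blanc et al. (2021) move the coin tosses of a stochastic tree to its leaves by stacking several trees. Komusiewicz et al. (2023) prove size lower bounds for a tree that reproduces the predictions of a voting ensemble. Both compare predictions input by input. Our lower bounds apply to trees that need only match two averages.

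## 2 Partially Interpretable Trees

### 2.1 Setting

A *problem* consists of a distribution $P$ for $(X,Y)\in\mathbb R^d\times\{0,1\}$, in any dimension $d$, and a black box $b:\mathbb R^d\to\{0,1\}$. A tree $T=(\mathcal L,\sigma)$ splits on thresholds of single features. It has a set of leaves $\mathcal L$ and a labeling $\sigma:\mathcal L\to\{0,1,\bot\}$, where $\bot$ means that $b$ makes the prediction.

The *risk* $R(T)$ is the probability that the final prediction is wrong. The *uncoverage* $U(T)$ is the probability of deferring. The Lagrangian objective is $\Phi_\lambda(T)=R(T)+\lambda U(T)$.

Let $\mathcal T$ be the class of trees with at most $s$ leaves and depth at most $D$. Taking $D=s$ removes the depth limit. The *inhomogeneity* of the black box is

$$
\sup_E\Big\{P\big(X\in E,\ b(X)\ne Y\big)-P(X\in E)\,P\big(b(X)\ne Y\big)\Big\},\tag{1}
$$

where $E$ ranges over unions of leaves of a tree in $\mathcal T$. This equals the quantity $\alpha$ of Schwartz et al. (2026).

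### 2.2 One Tree versus the Oracle

A *mixture* is a random choice among finitely many trees, independent of the input. Its risk and uncoverage are the corresponding averages. For a budget $t\in[0,1]$, define

$$
\begin{aligned}
\gamma^*(t)&=\inf\{\text{risk of a mixture of trees in }\mathcal T\text{ with uncoverage}\le t\},\\
\gamma_{\mathcal L}(t)&=\min\{\text{risk of a mixture of labelings of }\mathcal L\text{ with uncoverage}\le t\},\\
\rho_N(t)&=\inf\{\gamma_{\mathcal L}(t):\ |\mathcal L|\le N\}.
\end{aligned}
$$

The first curve is the oracle of Schwartz et al. The second is the best possible conversion of a fixed tree. The third also optimizes the tree, over all depths and separately for each $t$. Thus $\rho_N(t)$ bounds from below the risk of every method that deploys one tree with at most $N$ leaves within budget $t$.

Computing $\gamma_{\mathcal L}(t)$ is a fractional knapsack problem, so it suffices to randomize in one leaf. Giving that leaf its majority label yields a deterministic tree, and raises the risk by at most half the mass of the leaf.

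## 3 Upper Bounds for a Single Tree

For positive $p,q,w$ and $\beta\in[0,1]$, let

$$
G(p,q,w,\beta)=\frac{pq}{p+q}\,\min\Big\{\frac12,\ \frac{(\frac12+\beta)w}{q+w}\Big\},
$$

and define

$$
g(\alpha)=\sup\big\{G(p,q,w,\beta):\ p+q+w=1,\ \ \beta w(1-w)\le\alpha\big\}.\tag{2}
$$

Appendix A.3 shows that

$$
g(0)=\frac{5\sqrt5-11}{4},\qquad g(\alpha)\le g(0)+\alpha,\qquad g(\alpha)=5-2\sqrt6\ \text{ for }\alpha\ge0.15.\tag{3}
$$

**Theorem 1.** *Suppose the inhomogeneity is at most $\alpha$. Then, for every $t\in[0,1]$,*

$$
\rho_s(t)-\gamma^*(t)\le g(\alpha)\qquad\text{and}\qquad\rho_{s(D+1)}(t)\le\gamma^*(t).
$$

The first bound stays below $1/8$ for every black box. It does not improve the guarantee for converting an ordinary tree, because here the tree depends on $t$ and $b$.

On a finite data set it does give a procedure: find the two Lagrangian solutions adjacent to $t$ on the convex hull, convert each to budget $t$, and keep the better one. After rounding, the result is within $g(\alpha)$ plus half a leaf's mass of the constrained optimum. Lagrangian solutions alone can miss that optimum by nearly $1/4$ (Schwartz et al., 2026, Appendix A).

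### 3.1 Proof of Theorem 1

Since there is only one constraint, any feasible mixture can be replaced by a mixture of at most two of its trees without increasing the risk. A single feasible tree needs no further argument. We may therefore restrict attention to *bracketing pairs*. These are trees $T_1,T_2\in\mathcal T$ with uncoverages $u_1<t<u_2$ and risks $r_1>r_2$, mixed so that the uncoverage is exactly $t$. Write $r$ for the risk of this mixture.

Taking the infimum over mixtures in the next two lemmas gives the theorem. Their complete proofs are in Appendix A.

**Lemma 1.** *One of $T_1,T_2$ has leaves $\mathcal L$ with $\gamma_{\mathcal L}(t)\le r+g(\alpha)$.*

*Proof sketch.* We can keep $T_1$, make $T_1$ defer more, or make $T_2$ defer less. The first two options are good when the segment between the two trees is flat. The third is good when it is steep.

**Lemma 2.** *Some tree with at most $s(D+1)$ leaves $\mathcal L$ has $\gamma_{\mathcal L}(t)\le r$.*

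*Proof sketch.* We push the coin toss down one path of $T_1$. Each step leaves behind a subtree with at most $s$ leaves.

## 4 Lower Bound for Binary Features

**Theorem 2.** *Let $\alpha\ge0$, and let $k\ge2$, $s$, $D$ and $N$ be positive integers with*

$$
2\log_2s\le D\le s\qquad\text{and}\qquad s\le N\le\frac{sD}{64k^{11}}.
$$

*Then there are a problem with binary features and inhomogeneity at most $\alpha$, and a budget $t$, such that*

$$
\rho_N(t)-\gamma^*(t)\ge g(\alpha)-\frac{14}{k}.
$$

*If $\alpha=0$, the black box in this problem is perfect.*

Together with Theorem 1, this shows that the worst-case gap tends to exactly $g(\alpha)$ whenever $N\ge s$ and $N/(sD)\to0$. For a perfect black box and large $k$, the hard budget is $t\approx38.2\%$. Every tree with $N$ leaves then has risk at least about $11.8\%$, while the oracle achieves about $7.3\%$.

### 4.1 The Construction

Choose feasible parameters in (2) with $G=G(p,q,w,\beta)\ge g(\alpha)-1/k$. By continuity in $\beta$, we may assume that $\beta=0$ or $\beta w(1-w)<\alpha$. Set

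$$
t=p,\qquad\mu=\frac{\max\{q/2-\beta w,\,0\}}{q+w},\qquad\text{so that}\qquad G=\frac{pq}{p+q}\Big(\frac12-\mu\Big).
$$

Each input belongs to one of two regions and has a hidden bit $V$:

| Region | Mass | Hidden bit $V$ | Label $Y$ | Black box |
|---|---|---|---|---|
| 1 | $p$ | fair coin | $V$, flipped with probability $\mu$ | correct |
| 2 | $q$ | $1$ | fair coin | correct |
| 2 | $w$ | $0$ | $0$ | wrong with probability $\beta$ |

In region 1 the hidden bit indicates what to predict. In region 2 it indicates whether to defer. We will design the features so that a small tree can read it in only one region.

Let $n=\lfloor D/(4k^4)\rfloor$ and $h=\lfloor\log_2((s-1)/n)\rfloor$. The assumptions imply $D\ge64k^{11}$. Hence $n\ge D/(8k^4)$ and $2^h\ge s/(4n)$, which give

$$
n\ge k^4,\qquad2^h\ge k^4,\qquad n^22^h\ge\frac{sD}{32k^4},\qquad n2^h+1\le s,\qquad n+h\le D.\tag{4}
$$

There are $n$ *A-blocks* and $n$ *B-blocks* of features. Each block has one flag and $h$ data bits. An inactive block is all zero. An active block has flag $1$, and its data bits are uniform subject to a prescribed parity. Parity is the standard way to hide a bit from a decision tree.

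A *slow* block is active with probability $k/n$, and a *fast* block with probability $k^3/n$. Speed and parity depend on the region:

| | A-blocks | B-blocks |
|---|---|---|
| Region 1 | slow, parity $V$ | fast, parity $1$ |
| Region 2 | fast, parity $0$ | slow, parity $V$ |

Given the region and $V$, the blocks are independent of each other and of the label and black-box prediction.

To make the black box a function of the features, we add $M$ *marker* features. If the black box predicts $1$, one uniformly chosen marker equals $1$. Otherwise all markers are $0$. We take $M\ge kN$. If $\beta>0$, we also take $M$ so large that $\beta w(1-w)+N/M\le\alpha$.

### 4.2 Proof of Theorem 2

We use three lemmas, proved in full in Appendix B. The first describes the oracle.

**Lemma 3.** *The inhomogeneity is at most $\alpha$, and $\gamma^*(p)\le q/2-G+1/k$.*

*Proof sketch.* One tree finds an active A-block and predicts its parity. Another finds an active B-block and defers if its parity is $1$. The oracle mixes the two.

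The second lemma is the main step. Call a tree *blind* in a region if, conditionally on that region, its leaf can be coupled to a random leaf that is independent of $(V,Y,b(X))$, so that the two differ with probability at most $7/k$.

**Lemma 4.** *Every tree with at most $N$ leaves that queries no markers is blind in at least one region.*

*Proof sketch.* Reading $V$ in region 1 requires a long search through the A-blocks. These blocks are fast in region 2, so the search scatters that region over many small branches. The tree is too small to find and decode a B-block in each of them. Searching the B-blocks first has the symmetric effect.

**Lemma 5.** $\rho_N(p)\ge q/2-12/k$.

*Proof sketch.* A tree that is blind in region 1 faces a fair coin on mass $p+q$, and can defer only mass $p$. A tree that is blind in region 2 has risk at least $\mu p+q/2$ without deferring, and gains at most $\mu$ per unit of deferred mass.

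Subtracting the bound in Lemma 3 from the bound in Lemma 5 proves the theorem.

## 5 Continuous Features

**Theorem 3.** *(a) Suppose some feature has an atomless distribution. Then for every mixture of trees in $\mathcal T$ with uncoverage at most $t$, there is a deterministic tree with at most $3s$ leaves, uncoverage at most $t$, and no larger risk.*

*(b) Let $D=s\ge2$, $\varepsilon\in(0,1]$ and $N\le(3-\varepsilon)(s-1)$. There is a problem with one uniformly distributed feature, all other features binary, and a perfect black box, such that at $t=13/20$,*

$$
\rho_N(t)-\gamma^*(t)\ge\frac{\varepsilon}{4800}-\frac5{s-1}.
$$

In particular, matching the oracle exactly can require $3s-O(1)$ leaves. Part (a) does not need the continuous feature to be independent of anything. It is a short interval argument in the spirit of Hopf (1937) and Stromquist and Woodall (1985). Our contribution here is part (b).

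*Proof sketch.* For (a), two cuts in the continuous feature suffice to divide the inputs between the two trees. For (b), we use two long decision lists that cannot share many nodes. Near the ends of the continuous feature's range, the second list is slightly less useful. At the chosen budget a single switch between the lists is then suboptimal, and two switches require three lists. Appendix C gives the complete proof.

## 6 Conclusion

For a homogeneous black box, choosing the tree for each budget can lower the constant $1/8$ of Schwartz et al. (2026) to $(5\sqrt5-11)/4$, and no further. When $2\log_2s\le D\le s$, additional leaves do not help in the worst case until there are order $sD$ of them. At that size the whole gap can be closed. With a continuous feature, $3s$ leaves suffice.

**Limitations and future work.** These are worst-case results for binary classification. The constructions use many features, and the constants in Theorem 2 are far too large to say anything about trees of practical size. The upper bounds start from the oracle's trees and do not address the cost of finding them. We leave open the required size in fixed dimension and for $D<2\log_2s$, as well as whether the factor $3$ is necessary for shallow trees.

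## A Supplement to Section 3

### A.1 The Proof of Lemma 1

Put $p=t-u_1$, $q=u_2-t$, $w=1-u_2$ and $m=p+q+w\le1$. Let $\lambda=(r_1-r_2)/(p+q)$, so that $r_1=r+\lambda p$ and $r_2=r-\lambda q$.

If $w=0$, then $T_2$ defers almost surely. The mixture is then a mixture of two labelings of $T_1$, and we are done. So assume $w>0$.

Let $e$ be the error rate of $b$ where $T_2$ defers, and let $e'$ be its error rate where $T_2$ predicts. Applying (1) to the latter set gives $w(1-w)(e'-e)\le\alpha$. Thus $\beta=\max\{e'-e,0\}$ lies in $[0,1]$ and satisfies $\beta w(1-w)\le\alpha$. Write $z=\lambda+e$, and consider three options.

1. Keep $T_1$. Its risk exceeds $r$ by $\lambda p\le zp$.

2. Use $T_1$, but with probability $p/m$ defer on every leaf. The uncoverage is $t$. The risk of $b$ is at most $r_2+we'$, so the excess over $r$ is at most
$$
\frac{q+w}{m}\lambda p+\frac pm(we'-\lambda q)=\frac{pw}{m}(\lambda+e')\le\frac{pw}{m}(z+\beta).
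$$

3. Use $T_2$, but with probability $q/u_2$ give all its deferring leaves their majority labels. The uncoverage is $t$. A majority label has error rate at most $1/2$, so the excess is at most $q(\frac12-e)-\lambda q=q(\frac12-z)$.

For $A,B>0$ and any $c$, taking a weighted average gives

$$
\min\big\{A(z+c),\ B(\tfrac12-z)\big\}\le(\tfrac12+c)\frac{AB}{A+B}.
$$

Apply this to options 1 and 3, and to options 2 and 3. Since $pw+qm=(p+q)(q+w)$, the best option has excess at most $G(p,q,w,\beta)$. This expression increases with $p$, so raising $p$ to $1-q-w$ shows that it is at most $g(\alpha)$. ∎

### A.2 The Proof of Lemma 2

We maintain a current node of $T_1$. Inputs that reach it follow $T_2$ with some probability $\theta$, and otherwise continue in $T_1$. Initially the current node is the root and $\theta$ is the mixture weight of $T_2$.

If the current node is internal, give its children separate probabilities $(\theta_0,\theta_1)=(\theta,\theta)$. Risk and uncoverage are affine in this pair. There is therefore a nonzero direction along which the uncoverage is constant and the risk does not increase. Move in that direction until one coordinate is $0$ or $1$. The corresponding child keeps its subtree of $T_1$ or receives a copy of $T_2$, respectively. The other child becomes the current node.

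After at most $D$ steps the current node is a leaf of $T_1$. Attach a copy of $T_2$ there. The remaining coin toss chooses between two labelings of this copy: that of $T_2$, and a constant one.

The final tree is a path with at most $D+1$ subtrees attached, each with at most $s$ leaves. Its uncoverage is $t$ and its risk is at most $r$. ∎

### A.3 The Values of $g$

For $\alpha=0$ we have $\beta=0$ and

$$
G=\frac q2\cdot\frac{pw}{pw+q}.
$$

For fixed $q$ this is largest at $p=w=(1-q)/2$, where it equals $q(1-q)^2/(2(1+q)^2)$. The logarithmic derivative has the sign of $1-4q-q^2$. The maximum is therefore at $q=\sqrt5-2$, with value $(5\sqrt5-11)/4$.

In general, using $q/(q+w)\le p+q=1-w$,

$$
G(p,q,w,\beta)-G(p,q,w,0)\le\beta w\cdot\frac p{p+q}\cdot\frac q{q+w}\le\beta w(1-w).
$$

This gives $g(\alpha)\le g(0)+\alpha$.

For the last claim in (3), put $v=q/w$, so that $p+(1+1/v)q=1$. By Cauchy–Schwarz,

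$$
\frac{pq}{p+q}\le\big(1+\sqrt{1+1/v}\big)^{-2},
$$

with equality when $p=q\sqrt{1+1/v}$. Since $\beta\le1$,

$$
G\le\tfrac12\big(1+\sqrt{1+1/v}\big)^{-2}\min\Big\{1,\frac3{1+v}\Big\}.
$$

The right side increases for $v\le2$. For $v\ge2$ it equals $\frac32(\sqrt{1+v}+\sqrt v+1/\sqrt v)^{-2}$, which decreases. Its maximum is $5-2\sqrt6$, at $v=2$. This value is attained with $\beta=1$ and $w=1-\sqrt{2/3}$, for which $w(1-w)<0.15$. ∎

## B Supplement to Section 4

*Deleting the markers* from a tree means answering $0$ to all its marker queries. Each marker is $1$ with probability at most $1/M$. For a tree with at most $N$ leaves, deletion therefore changes the leaf with probability at most $N/M\le1/k$. Afterwards, given the region and $V$, the leaf is independent of $(Y,b(X))$.

### B.1 The Proof of Lemma 3

If $\beta=0$, the black box is perfect and the inhomogeneity is zero. Otherwise, let $W$ be the event of mass $w$ in the third row of the first table. For a union $E$ of leaves of a tree without markers, the expression in (1) equals

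$$
\beta\big(P(E\cap W)-wP(E)\big)\le\beta w(1-w).
$$

Deleting markers changes that expression by at most $N/M$. By the choice of $M$, the inhomogeneity is at most $\alpha$.

Let $T_A$ query the flags of the A-blocks in order. At the first active block, it reads the data bits and predicts their parity. Let $T_B$ do the same with the B-blocks, but defer on parity $1$ and predict $0$ on parity $0$. Both trees predict $0$ if they find no active block. This happens with probability at most $(1-k/n)^n\le1/k$.

By (4), both trees lie in $\mathcal T$, and all their leaves have mass at most $1/k$. From the two tables,

$$
U(T_A)=0,\quad R(T_A)\le\mu p+\frac q2+\frac1k,\qquad U(T_B)\le p+q,\quad R(T_B)\le\frac1k.
$$

Use $T_B$ with probability $p/(p+q)$ and $T_A$ otherwise. The uncoverage is at most $p$, and the risk is at most

$$
\frac q{p+q}\Big(\mu p+\frac q2\Big)+\frac1k=\frac q2-G+\frac1k.\qquad∎
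$$

### B.2 The Proof of Lemma 4

We may assume that no path queries a feature twice.

**The coupling.** Condition on a region. Draw which blocks are active, and give each active block $h$ independent fair coins. These draws are independent of $(V,Y,b(X))$.

Answer queries to flags and to inactive blocks truthfully. In each active block, answer the first $h-1$ queries to data bits with its first $h-1$ coins. We define three runs of the tree, which differ only in how they answer the last data bit of an active block:

- The *real run* uses the value required by the parity.
- The *blind run* uses the last coin in slow blocks, and the required value in fast blocks.
- The *free run* uses the last coin in all blocks.

Any $h-1$ data bits of an active block are uniform, so the real run has the correct joint distribution with $(V,Y,b(X))$. The blind run is independent of $(V,Y,b(X))$, because fast blocks have constant parity within a region. These two runs agree unless the real run queries the last data bit of an active slow block.

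Define three events:

- $E_1$: the first $h-1$ coins of some active block are all zero.
- $E_2$: the real run queries the last data bit of a block after seeing a $1$ both in that block and in another block.
- $E_3$: the free run sees a $1$, and its first $1$ lies in a slow block.

Suppose the real run queries the last data bit of an active slow block, and neither $E_1$ nor $E_2$ occurs. Since $E_1$ fails, the run has already seen a $1$ in this block. Since $E_2$ fails, its first $1$ was in this block. Moreover, outside $E_1$ the last data bit of an active block can only be queried after a $1$ has been seen. So the real and free runs agree up to and including their first $1$, and $E_3$ occurs.

It thus suffices to find a region in which $P(E_1)+P(E_2)+P(E_3)\le7/k$.

**The events $E_1$ and $E_2$.** In either region, (4) gives

$$
P(E_1)\le2n\cdot\frac{k^3}{n}\cdot2^{1-h}\le\frac4k.
$$

Whether a query is of the kind described in $E_2$ is determined by its node. To reach such a node, two specified blocks must be active, and $h-1$ data bits of one of them must take specified values. There are fewer than $N$ internal nodes, so

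$$
P(E_2)\le N\Big(\frac{k^3}{n}\Big)^22^{1-h}\le\frac{64k^{10}N}{sD}\le\frac1k.
$$

**The event $E_3$.** Until its first $1$, the free run follows the path on which all answers are $0$. This path is the same in both regions. Define the *hazard* of a node on this path as the probability of answer $1$, given that the node is reached.

If the flag of the node's block was queried earlier, the hazard is zero. Otherwise, suppose the block is active with probability $\pi$, and $i$ of its data bits were queried earlier. By independence of the blocks, the hazard is

$$
\frac{c\,\pi2^{-i}}{1-\pi+\pi2^{-i}},
$$

where $c=1$ for a flag and $c=1/2$ for a data bit. The denominator does not increase with $\pi$. So a node's hazard in the region where its block is fast is at least $k^2$ times its hazard in the region where its block is slow. Call the latter hazard the *weight* of the node.

Walk down the path until the total weight of the A-nodes or the total weight of the B-nodes first reaches $1/k$. If this never happens, then $P(E_3)\le1/k$ in both regions.

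Suppose the A-nodes reach $1/k$ first, and consider region 2, where the B-blocks are slow. The probability that the first $1$ occurs at one of the B-nodes visited so far is at most $1/k$. The probability of seeing no $1$ at any node visited so far is at most $\exp(-k^2/k)\le1/k$. Hence $P(E_3)\le2/k$ in region 2.

If the B-nodes reach $1/k$ first, the same argument gives $P(E_3)\le2/k$ in region 1. ∎

### B.3 The Proof of Lemma 5

Take any tree with at most $N$ leaves and delete its markers. In the region given by Lemma 4, replace its leaf by the coupled independent leaf. Together these steps change the leaf with probability at most $8/k$. For $\lambda\in[0,1/2]$ and any labeling, they change $\Phi_\lambda$ by at most $12/k$. The blind region does not depend on the labeling.

*The tree is blind in region 1.* Take $\lambda=1/2$. In region 1, and in the part of region 2 with $V=1$, the label is a fair coin independent of the modified leaf. Each of the three actions costs $1/2$ there. So every labeling of the original tree satisfies

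$$
R+\tfrac12U\ge\frac{p+q}{2}-\frac{12}{k}.
$$

*The tree is blind in region 2.* Take $\lambda=\mu\le1/2$. In region 1 every action costs at least $\mu$, even given $V$. In region 2 the modified action is independent of $(Y,b(X))$. The total costs there of predicting $0$, predicting $1$ and deferring are

$$
\frac q2,\qquad\frac q2+w,\qquad\beta w+\mu(q+w),
$$

and each is at least $q/2$. So every labeling of the original tree satisfies

$$
R+\mu U\ge\mu p+\frac q2-\frac{12}{k}.
$$

In each case the inequality is linear, so it also holds for mixtures of labelings. Substituting $U\le p$ gives $R\ge q/2-12/k$. ∎

## C Supplement to Section 5

### C.1 The Proof of Theorem 3(a)

It suffices to treat a bracketing pair, with weight $\theta\in(0,1)$ on $T_2$. After applying its distribution function, we may assume that the continuous feature $Z$ is uniform on $[0,1]$.

Consider replacing $T_1$ by $T_2$ on $\{Z\le z\}$. Let $F(z)$ be the resulting increase in uncoverage, divided by $u_2-u_1$. Let $H(z)$ be the resulting decrease in risk, divided by $r_1-r_2$. Both functions are continuous, equal $0$ at $0$ and equal $1$ at $1$. Extend them to $\mathbb R$ by $F(z+1)=F(z)+1$ and $H(z+1)=H(z)+1$. Then $F-H$ is periodic and hence bounded.

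For every $z$, the intermediate value theorem gives $z'\in[z,z+1]$ with $H(z')-H(z)=\theta$. Suppose all such pairs had $F(z')-F(z)>\theta$. By periodicity and compactness, they would all have $F(z')-F(z)\ge\theta+\eta$ for some $\eta>0$. Iterating $z\mapsto z'$ would then increase $F-H$ without bound, a contradiction.

So some such pair has $F(z')-F(z)\le\theta$. Use $T_2$ on $[z,z']$ modulo $1$, and $T_1$ elsewhere. The risk equals that of the mixture, and the uncoverage is at most $t$. This takes at most three intervals of $Z$, and hence at most $3s$ leaves. ∎

### C.2 The Proof of Theorem 3(b)

**The problem.** Let $n=s-1$, $\delta=\varepsilon/10$ and $\zeta=\delta/48$. Let $\chi(z)=1$ on $[\frac14,\frac34]$ and $\chi(z)=-1$ elsewhere.

The features are $Z$, $n$ row indicators, $n$ column indicators and $n^2$ markers. Independently draw $Z$ uniformly from $[0,1]$, indices $i,j$ uniformly from $\{1,\dots,n\}$, and a type:

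| Type | Mass | Indicators equal to 1 | Probability that $Y=1$ |
|---|---|---|---|
| row | $1/5$ | row $i$ | $0$ |
| column | $2/5$ | column $j$ | $1/8+\zeta\chi(Z)$ |
| both | $2/5$ | row $i$ and column $j$ | $1/2$ |

The markers encode $b(X)=Y$ as in Section 4.1.

The decision list that defers when some row indicator is $1$, and otherwise predicts $0$, has $(U,R)=(3/5,1/20)$. The corresponding list for columns has $(U,R)=(4/5,0)$. Both have $s$ leaves. Weight $1/4$ on the second gives $\gamma^*(t)\le3/80$ at $t=13/20$.

**Simplifying the tree.** Take a tree with at most $N$ leaves and a mixture of its labelings with uncoverage at most $t$. We may assume that no path repeats a binary feature.

Answer $0$ to every marker query, and to every indicator query made after some indicator has returned $1$. Each affected node changes the path with probability at most $1/n^2$. So risk and uncoverage each change by at most $3/n$.

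Given $Z$ and the indicators, $Y=1$ has probability at most $1/2$. We may therefore replace all predictions $1$ by $0$ without increasing the risk. From now on, $R$ and $U$ refer to this simplified tree.

**Fixing $Z=z$.** Let $a(z)$, $c(z)$ and $d(z)$ be the probabilities of deferring on the types row, column and both. Put $e=1-2d+a+c$. Integrating over $z\in[0,1]$ and using $\int\chi=0$, we get

$$
5U=\int(a+2c+2d),\qquad20\Big(R+\frac U4-\frac15\Big)=\int e-8\zeta\int\chi c.\tag{5}
$$

An input of type both with indices $(i,j)$ reaches the same leaf as the row input $i$ or the column input $j$. If those leaves defer with probabilities $a_i$ and $c_j$, it is deferred with probability at most $\max\{a_i,c_j\}\le a_i+c_j-a_ic_j$. Averaging gives $d\le a+c-ac$, and so

$$
e\ge(1-a)(1-c)+ac=\tfrac12+2(a-\tfrac12)(c-\tfrac12).
$$

The middle expression is at least $\min\{a,1-a\}$ and at least $\min\{c,1-c\}$. In particular $e\ge0$. If $e<1/2$, then $a$ and $c$ lie on opposite sides of $1/2$. Since $1-d=(e+1-a-c)/2$, the vector $(a,c,d)$ is then within $e$ in every coordinate of either $(1,0,1)$ or $(0,1,1)$. When $e(z)\le\delta$, call $z$ *row-like* or *column-like* accordingly.

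**The two kinds cannot alternate.** Let $\Pi(z)$ be the path followed at $Z=z$ when all indicators are $0$. Say that a node on this path *catches* the pair $(i,j)$ if it is the first to query row $i$ or column $j$. A node catches at most a fraction $1/n$ of the pairs, and which pairs it catches does not depend on $z$.

Let $f(z)$ be the fraction of pairs caught by row nodes. Every other pair reaches the leaf of its column input, so $d\le f+c$. Thus row nodes catch at least a fraction $1-2\delta$ at a row-like point. By the symmetric argument, column nodes catch at least $1-2\delta$ at a column-like point.

Suppose $z_1<z_2<z_3$ are row-like, column-like and row-like. Then $\Pi(z_2)$ has at least $(1-2\delta)n$ column nodes, and its row nodes catch at most a fraction $2\delta$. Each of $\Pi(z_1)$ and $\Pi(z_3)$ therefore has at least $(1-4\delta)n$ row nodes outside $\Pi(z_2)$.

These three sets of nodes are disjoint, because the values of $z$ whose path contains a given node form an interval. The tree would have at least $(3-10\delta)n\ge N$ internal nodes, which is impossible. The opposite alternation is excluded in the same way.

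**Bounding the risk.** It follows that some initial or final interval $I$ of $[0,1]$, possibly empty, contains all column-like points and no row-like points. For every $z$, the vector $(a,c,d)$ is within $e(z)/\delta$ in every coordinate of $(1-\mathbb 1_I,\ \mathbb 1_I,\ 1)$. This is trivial when $e(z)>\delta$.

Let $\ell$ be the length of $I$, and let $\bar e=\int e$. The first identity in (5), with $5t=3+\frac14$, gives

$$
|\ell-\tfrac14|\le5|U-t|+5\bar e/\delta.
$$

For an initial or final interval, $\int_I\chi\le|\ell-\frac14|-\frac14$. Hence

$$
\int\chi c\le-\tfrac14+5|U-t|+6\bar e/\delta.
$$

Insert this in the second identity in (5). The terms in $\bar e$ cancel because $48\zeta=\delta$, leaving

$$
R\ge\frac3{80}+\frac\zeta{10}+\frac{t-U}{4}-2\zeta|U-t|\ge\frac3{80}+\frac\zeta{10}-\frac{3}{2n}.
$$

The last step uses $2\zeta\le1/4$ and $U\le t+3/n$. The original tree has risk at least $R-3/n$, and $\zeta/10=\varepsilon/4800$. Comparing with $\gamma^*(t)\le3/80$ proves the claim. ∎
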